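\documentclass{article}
\usepackage{amsmath,amssymb}
\title{The Price of Orthogonality for Sparse Eigenvectors of the Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\proof}{\noindent\textsc{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
The $N$-dimensional discrete Fourier transform is known to have an
eigenbasis of sparsity $O(\sqrt N)$ whenever $N$ has a divisor
comparable to $\sqrt N$. We show that orthogonality can cost a power
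of $N$: if $N$ is a product of two distinct odd primes, every
orthogonal eigenbasis contains a vector with at least $cN^{0.51}$
non-zero coordinates. The obstruction is the trace of the transform.
It vanishes when $N\equiv2\bmod4$, and there we construct an
orthogonal eigenbasis whose sparsity is optimal up to a factor of
eight. For every $N$, we construct one whose sparsity is at most
$\sqrt N$ times a polynomial in the largest prime factor of $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D$ be the matrix of the discrete Fourier transform (DFT) on
$\CC^N$,
\[(D)_{j,k}=\omega^{jk}/\sqrt N,\qquad \omega=e^{-2\pi i/N},\qquad
j,k\in\ZZ_N.\]
This matrix is unitary and satisfies $D^4=I$, so $\CC^N$ is the
orthogonal sum of four eigenspaces $\EE_\lambda$, with
$\lambda\in\{\pm1,\pm i\}$. McClellan and Parks~\cite{mcclellan}
computed their dimensions. We will need that
$\dim\EE_1=\lfloor N/4\rfloor+1$, and the following differences:
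\begin{center}
\begin{tabular}{|l|cccc|}
\hline
$N\bmod4$ & 0 & 1 & 2 & 3\\
\hline
$\dim\EE_1-\dim\EE_{-1}$ & 1 & 1 & 0 & 0\\
$\dim\EE_{-i}-\dim\EE_{i}$ & 1 & 0 & 0 & 1\\
\hline
\end{tabular}
\end{center}
Thus the trace of $D$, a normalized Gauss sum, is zero exactly when
$N\equiv2\bmod4$.

Many orthogonal eigenbases are known. They come from commuting
matrices~\cite{dickinson,grunbaum}, from the Weil
representation~\cite{gurevich}, and from minimizing the interval that
contains the support~\cite{kuznetsov}. Morton~\cite{morton} built
eigenvectors out of Dirichlet characters, and Fendler and
Kaiblinger~\cite{fendler} studied eigenvectors of small support for
prime $N$.

The work closest to ours is that of Bradley~\cite{bradley}. Write
$\|v\|_0$ for the number of non-zero coordinates of $v$, and define the
\emph{sparsity} of a basis as the largest $\|v\|_0$ among its members.
Let $N=\eta_1\eta_2$, with $\eta_1\le\eta_2$ as close together as
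possible. Bradley found an eigenbasis of sparsity at most
$2(\eta_1+\eta_2)$. From the uncertainty principles
of~\cite{donoho,meshulam,tao} he deduced that every eigenvector
satisfies
\begin{equation}\label{eq:bradley}
\|v\|_0\ge(\eta_1+\eta_2)/2.
\end{equation}
His basis is orthogonal for perfect squares and for $N=2,3,8$, and he
asked whether there are further cases.

Behind that question lies a broader one: can \emph{any} construction
be both sparse and orthogonal? Let $s(N)$ be the least sparsity of an
orthogonal eigenbasis. We prove three things about it.
\begin{itemize}
\item In general the answer is no, by a power of $N$. If $N=pq$ for
distinct odd primes $p$ and $q$, then $s(N)\ge cN^{0.51}$, although
Bradley's basis has sparsity $O(\sqrt N)$ when $p<q<2p$. The same holds
for $N=npq$, where $n\not\equiv2\bmod4$ is fixed and coprime to $pq$
(Theorem~\ref{thm:lower}).
\item If $N\equiv2\bmod4$, the answer is yes:
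$s(N)\le4(\eta_1+\eta_2)$ (Theorem~\ref{thm:two}).
\item Only large primes can make orthogonality expensive. For every
$N$ we have $s(N)\le200\,p_*^{5/2}\sqrt N$, where $p_*$ is the largest
odd prime dividing $N$ to an odd power, or $1$ if there is none
(Theorem~\ref{thm:smooth}).
\end{itemize}
It follows that $s(N)=O(\eta_1+\eta_2)$ along an arithmetic progression
if and only if all of its terms are $2\bmod4$. We know of no earlier
result separating the orders of growth of the orthogonal and
non-orthogonal problems. We do not determine the true order of
$s(pq)$, and we have not optimized the exponent $0.51$.

We give the constructions first. The lower bound takes up
Sections~\ref{sec:random} to~\ref{sec:lower}. It converts a sparse
orthogonal eigenbasis into an exact algebraic identity, which forces
$\dim\EE_\lambda=\dim\EE_{-\lambda}$. At the end we return to Bradley's
own vectors, and explain how to change to our bases in time
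$O(N\log N)$.

\section{Projections and Delta Trains}\label{sec:prelim}

It is convenient to replace $\omega$ by an arbitrary primitive $N$-th
root of unity $\zeta$. We call any of the resulting matrices $D$
\emph{a DFT of length $N$}. In all cases $(D^2v)_j=v_{-j}$, and the
orthogonal projection onto $\EE_\lambda$ is
\[F_\lambda=\tfrac14\sum_{j=0}^3\lambda^{-j}D^j.\]
If $N=N_1N_2$ with coprime factors, the Chinese remainder theorem
relabels the coordinates so that $D=D_1\otimes D_2$, where $D_i$ is a
DFT of length $N_i$~\cite{good}.

For $d\mid N$, the \emph{modulated delta train} $g_d(a,b)$
of~\cite{bradley} has $j$-th coordinate $\zeta^{-bj}\sqrt{d/N}$ if
$j\equiv a\bmod d$, and $0$ otherwise. We call it a \emph{$d$-train}.
As $a$ runs modulo $d$ and $b$ modulo $N/d$, the $d$-trains form an
orthonormal basis. Up to a phase, $Dg_d(a,b)=g_{N/d}(b,-a)$. Applying
$F_\lambda$, we see that each eigenspace is spanned by vectors with
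\begin{equation}\label{eq:span}
\|v\|_0\le2(d+N/d).
\end{equation}

Now suppose that $N=m^2r$. For $a,b\in\ZZ_m$, the \emph{block}
$V_{a,b}$ consists of the vectors supported on $a+m\ZZ_N$ whose
transforms are supported on $b+m\ZZ_N$. Distinct blocks are orthogonal,
and $DV_{a,b}=V_{b,-a}$. For any $d\mid r$, each block has a basis of
$r$ of the $md$-trains. The block $V_{0,0}$ consists of the vectors
supported on $m\ZZ_N$ with $v_{mj}=u_{j\bmod r}$ for some $u\in\CC^r$.
Here $\|v\|_0=m\|u\|_0$, and $D$ acts on $u$ as the DFT of length $r$
with root $\zeta^{m^2}$.

\section{Orthogonal Bases of Sparse Eigenvectors}\label{sec:upper}

Call an orthonormal set $\WW$ a \emph{half basis} for $D$ if $D^2$
permutes it up to phases, and its span $W$ is orthogonal to $DW$. Its
\emph{remainder} is the invariant subspace $(W\oplus DW)^\perp$.

\begin{lemma}\label{lem:half}
\emph{(a)} If $\WW$ is a half basis, then $W\oplus DW$ has an
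orthogonal basis of eigenvectors $F_\lambda w$ with $w\in\WW$. They
satisfy $\|F_\lambda w\|_0\le2(\|w\|_0+\|Dw\|_0)$.

\emph{(b)} Let $\WW_1$ be a half basis for $D_1$, and let $\GG$ be an
orthonormal basis permuted by $D_2^2$ up to phases. If $\WW_1$ has
remainder $0$, then $\WW_1\otimes\GG$ is a half basis for
$D_1\otimes D_2$ with remainder $0$. If $\WW_1$ has remainder $\CC z$,
with $\|z\|=1$, and $\WW_2$ is a half basis for $D_2$ with remainder
$\CC y$, then $(\WW_1\otimes\GG)\cup(z\otimes\WW_2)$ is a half basis
with remainder $\CC(z\otimes y)$.
\end{lemma}

\proof For (a), pick one $w$ from each orbit of $D^2$. The spaces
$\operatorname{span}\{w,Dw,D^2w,D^3w\}$ are mutually orthogonal, and
each has its non-zero vectors $F_\lambda w$ as an orthogonal basis.
For (b), let $V_2$ be the span of $\GG$. Then $D_1\otimes D_2$ sends
$W_1\otimes V_2$ to $D_1W_1\otimes V_2$, and $z\otimes W_2$ to
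$z\otimes D_2W_2$. These spaces are mutually orthogonal and have the
stated complement.\eop

If $u_+$ and $u_-$ are unit eigenvectors with eigenvalues $1$ and $-1$,
then $(u_++u_-)/\sqrt2$ is by itself a half basis for the plane they
span. This observation already settles a quarter of all dimensions.

\begin{theorem}\label{thm:two}
If $N\equiv2\bmod4$, then $s(N)\le4(\eta_1+\eta_2)$.
\end{theorem}

\proof Write $D=D_1\otimes D_2$ with lengths $2$ and $N/2$. The
eigenvalues of $D_1$ are $\pm1$, so it has a half basis $\{w\}$ with
remainder $0$. Let $2d$ be the even one of $\eta_1,\eta_2$, and let
$\GG$ consist of the $d$-trains of length $N/2$. Applying
Lemma~\ref{lem:half} to $w\otimes\GG$ gives an orthogonal eigenbasis of
sparsity at most $4(N/(2d)+d)\le4(\eta_1+\eta_2)$.\eop

For odd lengths a remainder is unavoidable. We will add one prime at a
time, and use a reflection after each step to keep the remainder
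sparse.

\begin{theorem}\label{thm:smooth}
Let $p_1<\dots<p_\nu$ be the odd primes that divide $N$ to an odd
power. Put $p_*=p_\nu$, or $p_*=1$ if $\nu=0$. Then
\[s(N)\le200(\nu+1)\,p_*^{3/2}\sqrt N\le200\,p_*^{5/2}\sqrt N.\]
\end{theorem}

\proof We treat all DFTs of a given length at once, in four steps.

\emph{Odd prime length.} Extend the non-trivial multiplicative
characters $\chi$ by $\chi(0)=0$, and normalize them. Each $D\chi$ is a
multiple of $\bar\chi$, as in~\cite{morton}. The orthogonal complement
of these characters is spanned by the unit impulse at $0$ and the
constant unit vector. Since $D$ swaps these two vectors, its
eigenvalues on their span are $\pm1$. Take a half basis for this plane,
together with one character from each non-real conjugate pair. We get a
half basis whose remainder is spanned by the Legendre symbol.

\emph{Length $r=p_1\cdots p_\nu$.} Put $r_j=p_1\cdots p_j$ and write
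$D=D_1\otimes\dots\otimes D_\nu$. Let $y_j$ be the normalized Legendre
symbol modulo $p_j$. Let $\GG_j$ be the standard basis of $\CC^{p_j}$
for even $j$, and its image under $D_j$ for odd $j$. In any run
$p_a,\dots,p_b$, the product of the primes of even index and the
product of those of odd index differ by a factor of at most $p_*$.
Hence each product is at most $\sqrt{p_*p_a\cdots p_b}$.

We construct half bases $\WW_j$ for $D_1\otimes\dots\otimes D_j$ whose
remainders are spanned by unit vectors $z_j$ with
$\|z_j\|_0\le4\sqrt{p_*r_j}$. Start with $\WW_0=\emptyset$ and $z_0=1$.
Given $\WW_{j-1}$, Lemma~\ref{lem:half}(b) with $\GG=\GG_j$ gives a
half basis $\WW_j'$ whose remainder is spanned by the eigenvector
$z_j'=z_{j-1}\otimes y_j$. By (\ref{eq:span}) and the previous
paragraph, there is a unit eigenvector $z_j$ with the same eigenvalue
and $\|z_j\|_0\le4\sqrt{p_*r_j}$. Choose its phase so that
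$\langle z_j,z_j'\rangle$ is real. Let $R_j$ be the reflection along
$z_j'-z_j$, or the identity if $z_j'=z_j$. Then $R_j$ commutes with the
DFT and sends $z_j'$ to $z_j$, so we may take $\WW_j=R_j\WW_j'$.

The reflection $R_j$ only adds multiples of $z_j'-z_j$. By induction,
every $w\in\WW_\nu$ therefore has the form
\[w=\sum_{j=1}^\nu(z_{j-1}\otimes a_j+c_jz_j)\otimes
g_{j+1}\otimes\dots\otimes g_\nu,\]
with $a_j\in\CC^{p_j}$, $c_j\in\CC$ and $g_j\in\GG_j$. The $j$-th
bracket and its transform each have at most $8p_*\sqrt{r_j}$ non-zero
coordinates. The product following it, and the transform of that
product, each have at most $\sqrt{p_*r/r_j}$. Thus $\|w\|_0$ and
$\|Dw\|_0$ are at most $8\nu p_*^{3/2}\sqrt r$. Adjoining $z_\nu$ to
the basis of Lemma~\ref{lem:half}(a), we obtain sparsity at most
$32(\nu+1)p_*^{3/2}\sqrt r$.

\emph{Odd length $m^2r$.} Use the basis just constructed in the block
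$V_{0,0}$, which multiplies its sparsity by $m$. The other blocks fall
into orbits of size four. Choose $d\mid r$ with
$d,r/d\le\sqrt{p_*r}$, and let $g$ run over the $md$-trains in one
block of each orbit. The vectors $F_\lambda g$ complete the orthogonal
eigenbasis, and $\|F_\lambda g\|_0\le4m\sqrt{p_*r}$.

\emph{Arbitrary length.} For length $2^a$, use the blocks with
$m=2^{\lfloor a/2\rfloor}$, and choose any orthogonal eigenbasis in the
sum of each orbit of blocks. The sparsity is at most
$4\cdot2^a/m\le4\sqrt2\cdot2^{a/2}$. Now take the tensor product with
the basis for the odd part of $N$, and note that
$32\cdot4\sqrt2<200$.\eop

For example, if $N$ is a factorial or the product of the first few
primes, then $s(N)=O(\sqrt N\log^{5/2}N)$.

\section{Random Roots of Unity}\label{sec:random}

We now turn to the lower bound. In this section and the next two,
$L=pq$ for odd primes $p<q$ with $q=O(L^{0.51})$, so that
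$1/p=O(L^{-0.49})$. We assume that $L$ is sufficiently large. Implied
constants may depend on those in the hypotheses.

Any primitive $L$-th root of unity can be sent to any other by a field
automorphism of $\CC$, and such an automorphism preserves supports,
linear dependences and ranks. We may therefore choose $\zeta$ at random
\emph{after} the supports have been fixed. The effect is like that of
the random dilations used in sparse Fourier algorithms~\cite{gilbert}.

Let $A=\ZZ_L^j$ with $j=1$ or $2$, and let $\zeta$ be a uniformly
random primitive $L$-th root of unity. Consider two orthonormal bases
$(\phi_x)_{x\in A}$ and $(\psi_\xi)_{\xi\in A}$ of one space, with
\begin{equation}\label{eq:pair}
\langle\phi_x,\psi_\xi\rangle=\zeta^{x\cdot\xi}/\sqrt{|A|}.
\end{equation}
Let $P_S$ project orthogonally onto the span of $\{\phi_x:x\in S\}$,
and $Q_T$ onto the span of $\{\psi_\xi:\xi\in T\}$. The roles of the
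two bases are symmetric. We write $\|\cdot\|$ for the operator norm and
$\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. If $X$ is diagonal in
the first basis and $Y$ in the second, then
\begin{equation}\label{eq:hs}
\|XY\|_\HS^2=\|X\|_\HS^2\|Y\|_\HS^2/|A|,\qquad\text{so}\qquad
\|P_SQ_T\|^2\le|S||T|/|A|.
\end{equation}

In the first basis, the $(x,y)$ entry of $Q_T$ is $k(y-x)$, where
\[k(z)=|A|^{-1}\sum_{\xi\in T}\zeta^{z\cdot\xi}.\]
For a subgroup $H$, let $Q_T^H$ be the matrix that retains only the
entries with $y-x\in H$. It is diagonal in the second basis, and its
eigenvalue at $\psi_\xi$ is the density of $T$ on $\xi+H^\perp$. If
$\ell$ is a coset of $H$, then $P_\ell Q_TP_\ell=P_\ell Q_T^HP_\ell$,
and hence
\begin{equation}\label{eq:coset}
\|P_\ell Q_T\|^2\le\|Q_T^H\|=
\max_\xi\frac{|T\cap(\xi+H^\perp)|}{|H^\perp|}.
\end{equation}

Let $A_p$ and $A_q$ be the subgroups of orders $p^j$ and $q^j$, so that
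$A_p^\perp=A_q$. A \emph{line} is a coset of $A_p$ or $A_q$ when $j=1$,
and a coset of a subgroup of order $L$ when $j=2$. Fix
$\theta=10^{-4}$. A subset of $A$ is
\begin{itemize}
\item \emph{small} if its size is $O(L^{0.6})$ when $j=1$, or
$O(L^{1.04})$ when $j=2$;
\item \emph{thin} if it has density at most $\theta$ on every line and
on every coset of $A_p$ and $A_q$.
\end{itemize}
When $j=2$, distinct lines share at most $q$ points. If $t$ lines each
contain at least $\tau$ points of $S$, it follows that
$|S|\ge t\tau-t^2q/2$. Taking $t=\lfloor2|S|/\tau\rfloor+1$ shows that,
for small $S$ and $\tau\ge L^{0.87}$,
\begin{equation}\label{eq:few}
\text{at most $2|S|/\tau$ lines contain $\tau$ or more points of $S$.}
\end{equation}

\begin{lemma}\label{lem:thin}
If $S$ and $T$ are small and $T$ is thin, then $\|P_SQ_T\|\le1/50$ with
probability $1-o(1)$. When $j=1$, the probability of failure is
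$O(|S|^2|T|/L^2)$.
\end{lemma}

\proof Write
\[Q_T=Q_T^{A_p}+Q_T^{A_q}-Q_T^{\{0\}}+K,\]
where $K$ retains the entries for which $y-x$ has order $L$. Since $T$
is thin and $Q_T^{\{0\}}\ge0$, any set $S_0$ satisfies
\begin{equation}\label{eq:split}
\|P_{S_0}Q_T\|^2\le2\theta+\|P_{S_0}KP_{S_0}\|_\HS.
\end{equation}
At least half of the $L$-th roots of unity are primitive. Extending the
average of $|k(z)|^2$ to all the roots gives
\[\mathbb E\,\|P_{S_0}KP_{S_0}\|_\HS^2\le2\mathcal N/|A|^2,\]
where $\mathcal N$ counts the $(x,y,\xi,\xi')\in S_0^2\times T^2$ such
that $y-x$ has order $L$ and $(y-x)\cdot(\xi-\xi')=0$. When $j=1$ these
conditions force $\xi=\xi'$, so $\mathcal N\le|S_0|^2|T|$. Take $S_0=S$
and apply Markov's inequality. Since $4\theta=(1/50)^2$, this finishes
the case $j=1$.

Let $j=2$. Let $\ell_1,\dots,\ell_t$ be the lines containing at least
$L^{0.87}$ points of $S$, so that $t=O(L^{0.17})$ by (\ref{eq:few}).
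Let $S_0$ be the part of $S$ outside them. In a quadruple counted by
$\mathcal N$, if $\xi-\xi'$ has order $L$, then $x,\xi,\xi'$ confine
$y$ to a line. Otherwise $\xi-\xi'$ is one of the $p+q-1$
non-generators of the cyclic group $\langle y-x\rangle^\perp$.
Therefore
\[\mathcal N\le|S||T|^2L^{0.87}+2q|S|^2|T|=O(L^{3.99}).\]
By (\ref{eq:split}), $\|P_{S_0}Q_T\|^2\le2\theta+o(1)$ with probability
$1-o(1)$.

It remains to deal with the lines $\ell_i$. The norm of
$\sum_iQ_TP_{\ell_i}Q_T$ equals that of the block matrix
$(P_{\ell_i}Q_TP_{\ell_{i'}})_{i,i'}$. By (\ref{eq:coset}), the
diagonal blocks have norm at most $\theta$. For the other blocks, let
$k_0$ be the function $k$ for one fixed root, so that $k(z)=k_0(uz)$
for a random unit $u\in\ZZ_L$. For distinct lines $\ell,\ell'$ we have
\[\mathbb E\,\|P_\ell Q_TP_{\ell'}\|_\HS^2=\sum_z|k_0(z)|^2\;
\mathbb E\,\#\{(x,y)\in\ell\times\ell':u(y-x)=z\}.\]
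If $\ell$ and $\ell'$ are cosets of different subgroups, the count is
at most $q$. If they are cosets of the same subgroup $H$, the count is
at most $L$. In that case $y-x$ is a fixed non-zero element of $A/H$,
so the count vanishes unless $u$ lies in one prescribed class modulo
$p$ or modulo $q$. Its expectation is then at most $L/(p-1)\le2q$.

Since $\sum_z|k_0(z)|^2=|T|/L^2$, the off-diagonal part of the block
matrix has expected squared Hilbert--Schmidt norm at most
$2qt^2|T|/L^2=O(L^{-0.11})$. Finally,
$P_S\le P_{S_0}+\sum_iP_{\ell_i}$, so $\|P_SQ_T\|^2\le3\theta+o(1)$
with probability $1-o(1)$.\eop

Sets that are not thin can support exact coincidences between the two
bases. Call lines $\ell$ and $\ell'$ \emph{dual} if they are cosets of
$H$ and $H^\perp$ for some $H$. Then $Q_{\ell'}=Q_{\ell'}^H$ commutes
with $P_\ell$, and $P_\ell Q_{\ell'}$ is a projection of trace one. Its
image is spanned by the \emph{comb}
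\[\sum_{x\in\ell}\zeta^{-x\cdot\xi}\phi_x\qquad(\xi\in\ell').\]

A line is \emph{rich} for $S$ if $S$ has density greater than $\theta$
on it. The \emph{closure} $\bar S$ is the union of $S$ and its rich
lines. Call $S$ \emph{admissible} if it is small and, when $j=2$, at
most $L^{0.45}$ of its points share any given first coordinate or any
given second coordinate. An admissible set has the following
properties.
\begin{itemize}
\item If $j=1$, it has $O(|S|/p)$ rich lines of size $p$ and $O(|S|/q)$
of size $q$.
\item If $j=2$, it has $O(L^{0.04})$ rich lines, by (\ref{eq:few}). Its
density is at most $L^{0.45}/p=o(1)$ on the cosets of $A_p$ and $A_q$,
and on every line on which one coordinate takes at most $q$ values.
Hence each rich line has the form
$\{(\alpha y+\beta,y):y\in\ZZ_L\}$ with $\alpha$ a unit.
\end{itemize}
In both cases $\bar S$ is small, and the part of $S$ outside its rich
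lines is thin.

\begin{lemma}\label{lem:closure}
Let $S$ and $T$ be admissible. With probability $1-o(1)$,
\[\Big\|P_{\bar S}Q_{\bar T}-\sum P_\ell Q_{\ell'}\Big\|\le1/20,\]
where the sum is over dual pairs with $\ell$ rich for $S$ and $\ell'$
rich for $T$. The combs of these pairs span a subspace
$\mathcal C\subseteq\im P_{\bar S}\cap\im Q_{\bar T}$. When the
inequality holds, every $v\in\im P_{\bar S}$ orthogonal to $\mathcal C$
satisfies $\|Q_{\bar T}v\|\le\|v\|/20$.
\end{lemma}

\proof Let $S_1$ be the union of the rich lines of $S$, and put
$S_0=S\setminus S_1$. Define $T_1$ and $T_0$ likewise. Then
\[P_{\bar S}Q_{\bar T}=P_{\bar S}Q_{T_0}+P_{S_0}Q_{T_1}+P_{S_1}Q_{T_1}.\]
By Lemma~\ref{lem:thin}, the first two terms each have norm at most
$1/50$, with probability $1-o(1)$.

Summing over the rich lines of $S$, we have
\[\Big\|\sum_\ell P_\ell-P_{S_1}\Big\|_\HS^2\le
\sum_{\ell_1\ne\ell_2}|\ell_1\cap\ell_2|.\]
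This is $O(L^{0.2})$ when $j=1$ and $O(L^{0.59})$ when $j=2$, and the
same holds for $T$. By (\ref{eq:hs}), $P_{S_1}Q_{T_1}$ is therefore
within $o(1)$ of the sum of $P_\ell Q_{\ell'}$ over all pairs of rich
lines. There are $O(L^{0.22})$ such pairs. By (\ref{eq:coset}), a pair
that is not dual has $\|P_\ell Q_{\ell'}\|\le p^{-1/2}=O(L^{-0.245})$,
so those pairs contribute $o(1)$. This proves the inequality. The last
assertion follows by applying the adjoint to $v$.\eop

\section{Sparse Vectors and Sparse Matrices}\label{sec:structure}

We use Lemma~\ref{lem:closure} first for vectors and then for matrices.

\begin{lemma}\label{lem:vector}
Let $D$ be a DFT of length $L$. If $\|v\|_0$ and $\|Dv\|_0$ are
$O(L^{0.51})$, then $v$ is a linear combination of $O(L^{0.02})$
$p$-trains and $q$-trains.
\end{lemma}

\proof Let $S$ and $T$ be the supports of $v$ and $Dv$. Take $(\phi_x)$
to be the standard basis, and $\psi_\xi(x)=\zeta^{-x\xi}/\sqrt L$.
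Choose $\zeta$ so that the conclusion of Lemma~\ref{lem:closure} holds.
Let $\sigma$ be an automorphism of $\CC$ that sends the root defining
$D$ to $\zeta$. Then $\sigma(v)\in\im P_S\cap\im Q_T$. Its component
orthogonal to $\mathcal C$ is fixed by both $P_{\bar S}$ and
$Q_{\bar T}$, and so it is zero. Thus $\sigma(v)$ is a combination of
$O(|S||T|/L)$ combs. Each comb is a multiple of a $p$-train or a
$q$-train, and so is its image under $\sigma^{-1}$.\eop

We now label the trains. Let $\epsilon\equiv1\bmod p$ and
$\epsilon\equiv0\bmod q$. For $x,\xi\in\ZZ_L$, put
\[e_x(y)=q^{-1/2}\zeta^{(1-\epsilon)xy}\,\mathbf 1[y\equiv x\bmod p],\]
\[f_\xi(y)=p^{-1/2}\zeta^{-\epsilon\xi y}\,\mathbf 1[y\equiv\xi\bmod q].\]
Up to phases, the $e_x$ are the $p$-trains and the $f_\xi$ are the
$q$-trains. They satisfy (\ref{eq:pair}) with $j=1$. Consequently, in
the space of $L\times L$ matrices, each of the two pairs of bases
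\begin{equation}\label{eq:matrixpairs}
(e_xe_y^*),\ (f_\xi f_{-\eta}^*)\qquad\text{and}\qquad
(e_xf_y^*),\ (f_\xi e_\eta^*)
\end{equation}
satisfies (\ref{eq:pair}) with $j=2$. We refer to these four kinds of
terms as $ee$, $ff$, $ef$ and $fe$.

Call a matrix \emph{affine} if it acts on the standard basis by
$\delta_y\mapsto c\,\zeta^{\gamma y}\delta_{\alpha y+\beta}$, where
$c\ne0$ and $\alpha$ is a unit. The affine matrices form a group, which
is preserved by field automorphisms and by conjugation by any DFT. The
same is true at lengths $p$ and $q$, and the affine matrices of length
$L$ are the tensor products of those of lengths $p$ and $q$. Since
$e_y=\delta_y\otimes D'\delta_y$ for a DFT $D'$ of length $q$, the map
$e_y\mapsto\zeta^{\gamma y}e_{\alpha y+\beta}$ is also affine.

\begin{lemma}\label{lem:matrix}
Suppose that $X_{ee}+X_{ef}+X_{fe}+X_{ff}=0$, where each summand is a
linear combination of $O(L^{1.04})$ terms of the indicated kind. Then
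there is a linear combination $Y$ of $O(L^{0.08})$ affine matrices such
that $X_{ee}-Y$ and $X_{ff}+Y$ have rank $O(L^{0.6})$.
\end{lemma}

\proof The difficulty is that a few trains may occur in very many
terms. We will project these away, and show that the projection
scarcely disturbs the other terms.

\emph{Step 1: a graph.} Form a directed graph on the $2L$ symbols $e_x$
and $f_\xi$, with an edge $(g,h)$ for each term $gh^*$ that occurs.
Degrees and neighbours will count edges in both directions. Let $S$ and
$T$ be the labels of the $e$-vertices and $f$-vertices of degree
greater than $L^{0.45}$. These sets have size $O(L^{0.59})$, so they
are admissible.

Delete all edges that meet these vertices. Under the indexing
(\ref{eq:matrixpairs}), the remaining edges of each kind form an
admissible subset of $\ZZ_L^2$. Replace these four sets by their
closures, and call the resulting graph $\Gamma$. It has $O(L^{1.04})$
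edges, and its degrees are $O(L^{0.45})$. For a vertex $g$, let $S_g$
and $T_g$ be the labels of its $e$-neighbours and $f$-neighbours in
$\Gamma$. These subsets of $\ZZ_L$ have size $o(p)$, so they are thin.
By (\ref{eq:hs}),
\begin{equation}\label{eq:nbr}
\|P_{S_g}Q_{T_g}\|=O(L^{-0.05}).
\end{equation}

\emph{Step 2: choosing the root.} Hold all these sets of labels fixed,
and choose $\zeta$ at random. Call $g$ \emph{bad} if
$\|P_{S_g}Q_{\bar T}\|$ or $\|P_{\bar S}Q_{T_g}\|$ exceeds $1/50$. By
Lemma~\ref{lem:thin}, the expected number of bad vertices is
\[O\Big(L^{1.2-2}\sum_g(|S_g|+|T_g|)\Big)=O(L^{0.24}).\]
We can therefore fix a root for which at most $L^{0.3}$ vertices are
bad, and for which the conclusion of Lemma~\ref{lem:closure} holds for
three pairs of sets: $S$ and $T$, the $ee$ and $ff$ edges, and the $ef$
and $fe$ edges. Call the three spaces of combs $\mathcal C_0$,
$\mathcal C_1$ and $\mathcal C_2$.

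Apply to the given identity an automorphism $\sigma$ of $\CC$ that
sends the original root to this one. Up to sign, $\sigma$ sends each
term to the term with the same labels for the new root. Since
$\sigma^{-1}$ preserves the conclusion of the lemma, we may assume that
the identity holds for the chosen root.

\emph{Step 3: projecting.} \emph{Discard} the bad vertices, the $e_x$
with $x\in\bar S$, and the $f_\xi$ with $\xi\in\bar T$. These are
$O(L^{0.6})$ vertices in all. The other vertices, and the edges of
$\Gamma$ between them, are \emph{kept}. Let $P'$ and $Q'$ project onto
the spans of the discarded $e$-vertices and $f$-vertices, and let $\Pi$
project onto $\im P'+\im Q'$. By (\ref{eq:hs}),
$\|P'Q'-P_{\bar S}Q_{\bar T}\|=o(1)$.

Since $\mathcal C_0\subseteq\im P'\cap\im Q'$, a unit vector in
$\im\Pi$ can be written as $a+b$, with $a\in\im P'$ orthogonal to
$\mathcal C_0$ and $b\in\im Q'$. The inequality of
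Lemma~\ref{lem:closure} gives $\|Q'a\|\le\|a\|/2$. Hence
\[1\ge\|a\|^2+\|b\|^2-\|a\|\|b\|\ge\tfrac12(\|a\|^2+\|b\|^2).\]
It follows that $\|\Pi v\|\le\sqrt2\|Q'v\|$ if $P'v=0$, and
$\|\Pi v\|\le\sqrt2\|P'v\|$ if $Q'v=0$.

Let $g$ be kept, and let $v$ be a combination of its kept
$e$-neighbours. Then $P'v=0$. Also $\|Q'v\|\le(1/50+o(1))\|v\|$,
because $g$ is not bad and (\ref{eq:hs}) controls the contribution of
the bad vertices. So $\|\Pi v\|\le0.03\|v\|$. The same holds for
$f$-neighbours. Now let $Z$ be a combination of kept edges of a single
kind. Applying this estimate to its columns and to its rows gives
\begin{equation}\label{eq:compress}
\|Z-(I-\Pi)Z(I-\Pi)\|_\HS\le\|\Pi Z\|_\HS+\|Z\Pi\|_\HS
\le0.06\|Z\|_\HS.
\end{equation}

\emph{Step 4: removing the combs.} For $Y\in\mathcal C_1$ and
$Y'\in\mathcal C_2$, expand
\[X_{ee}-Y,\qquad X_{ff}+Y,\qquad X_{ef}-Y',\qquad X_{fe}+Y'\]
in terms of their respective kinds, and drop all terms that involve a
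discarded vertex. The results $Z_{ee},Z_{ff},Z_{ef},Z_{fe}$ use only
kept edges. Choose $Y$ and $Y'$ to minimize $\|Z_{ee}\|_\HS$ and
$\|Z_{ef}\|_\HS$. Then $Z_{ee}$ is orthogonal to the kept part of the
$ee$ expansion of each element of $\mathcal C_1$. It is trivially
orthogonal to the dropped part, so $Z_{ee}\perp\mathcal C_1$. In the
same way $Z_{ef}\perp\mathcal C_2$.

By Lemma~\ref{lem:closure}, the inner product of $Z_{ee}$ and $Z_{ff}$
has modulus at most $1/20$ times the product of their norms, and
likewise for $Z_{ef}$ and $Z_{fe}$. Each of the other four pairs shares
its basis on the left or on the right. For these, applying
(\ref{eq:nbr}) row by row or column by column gives a factor $o(1)$ in
place of $1/20$. Let $\Sigma$ be the sum of the four matrices $Z$, and
$\rho^2$ the sum of their squared norms. We have shown that
\[\|\Sigma\|_\HS^2\ge(19/20-o(1))\rho^2.\]
On the other hand, the given identity implies
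$(I-\Pi)\Sigma(I-\Pi)=0$, so $\|\Sigma\|_\HS\le0.12\rho$ by
(\ref{eq:compress}). Therefore $\rho=0$.

Every term of $X_{ee}-Y$ and of $X_{ff}+Y$ thus involves a discarded
vertex, so these matrices have rank $O(L^{0.6})$. Finally,
$\mathcal C_1$ is spanned by $O(L^{0.08})$ combs, each a multiple of
some $\sum_y\zeta^{\gamma y}e_{\alpha y+\beta}e_y^*$ with $\alpha$ a
unit. These are affine.\eop

An error of rank $L^{0.6}$ is far larger than the discrepancy of one in
the table of dimensions. The next lemma will let us remove it.

\begin{lemma}\label{lem:rank}
A non-zero linear combination of $t\le p/2$ affine matrices has rank at
least $L/(2t)$.
\end{lemma}

\proof Write the combination as $Y=\sum c_iU_i$, with the $U_i$
unitary, affine and pairwise non-proportional. A non-scalar unitary
affine matrix has trace of modulus at most $q$: either
$y\mapsto\alpha y+\beta$ has at most $q$ fixed points, or it is the
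identity and the trace is zero. Hence
$\|Y\|_\HS^2\ge(L-tq)\sum|c_i|^2$, whereas $\|Y\|^2\le t\sum|c_i|^2$.
Now use $\rank Y\ge\|Y\|_\HS^2/\|Y\|^2$.\eop

\section{The Price of Orthogonality}\label{sec:lower}

We can now prove our main theorem. It applies to any eigenbasis whose
dual basis is also sparse.

\begin{theorem}\label{thm:lower}
For each positive integer $n\not\equiv2\bmod4$ there is a constant
$c_n>0$ with the following property. Let $N=npq$, where $p$ and $q$ are
distinct odd primes not dividing $n$. If $D=U\Lambda U^{-1}$ with
$\Lambda$ diagonal, then some column of $U$ or some row of $U^{-1}$ has
at least $c_nN^{0.51}$ non-zero entries. In particular,
\[s(N)\ge c_nN^{0.51}.\]
\end{theorem}

\proof Constants may depend on $n$. If the theorem fails, then there
are arbitrarily large $L=pq$, with $p<q$, for which all columns $v_i$
of some such $U$, and all rows $w_i^*$ of $U^{-1}$, have at most
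$L^{0.51}$ non-zero entries. Since $D$ is unitary, $v_i$ and $w_i$ are
eigenvectors with the same eigenvalue $\lambda_i$. One of
$\eta_1,\eta_2$ is divisible by $q$, so (\ref{eq:bradley}) gives
$q\le2L^{0.51}$, and the previous two sections apply.

Fix $\lambda$. We will show that $\dim\EE_\lambda=\dim\EE_{-\lambda}$.
Put
\[J=F_\lambda+F_{-\lambda}=\tfrac12(I+\lambda^{-2}D^2),\qquad
\Delta=F_\lambda-F_{-\lambda}=\lambda^{-1}DJ.\]
These matrices are self-adjoint, with $\Delta^2=J$ and
$\Delta J=J\Delta=\Delta$.

\emph{A sparse identity.} Write $D=D_1\otimes D_2$ on
$\CC^n\otimes\CC^L$. Call the vectors $\delta_a\otimes e_x$
\emph{$e$-vectors}, and the vectors $\delta_a\otimes f_\xi$
\emph{$f$-vectors}. The matrix $D$ sends a vector of either sort to a
combination of $n$ of the other sort, and $D^2$ permutes each sort up
to phases.

Suppose that $\lambda_i=\lambda$. Since
$(I\otimes D_2)v_i=\lambda(D_1^{-1}\otimes I)v_i$,
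Lemma~\ref{lem:vector} applies to each of the $n$ components of $v_i$
in $\CC^L$. So $v_i=a+b$, where $a$ is a combination of $O(L^{0.02})$
$e$-vectors and $b$ of $O(L^{0.02})$ $f$-vectors. Then
$h_i=J(a+\lambda^{-1}Db)$ is a combination of $O(L^{0.02})$
$e$-vectors, and $F_\lambda h_i=v_i$. Construct $h_i'$ from $w_i$ in
the same way, and set
\[M=\tfrac12\sum_{\lambda_i=\lambda}h_ih_i'^{\,*}.\]
Then $M=JMJ$ and $\rank M\le\dim\EE_\lambda$. Moreover,
\[2F_\lambda MF_\lambda=\sum_{\lambda_i=\lambda}v_iw_i^*=F_\lambda.\]
Substituting $F_\lambda=(J+\Delta)/2$, we obtain
\begin{equation}\label{eq:four}
(M-J)+M\Delta+\Delta(M-J)+\Delta M\Delta=0.
\end{equation}
Regard this as an $n\times n$ array of identities between $L\times L$
matrices. In each of them, the four summands are combinations of
$O(L^{1.04})$ terms of kinds $ee$, $ef$, $fe$ and $ff$, respectively.

\emph{An exact identity.} Say that a matrix has \emph{complexity} at
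most $t$ if it is a sum of $t$ products $B\otimes C$, with $B$ an
arbitrary $n\times n$ matrix and $C$ affine. Complexity is subadditive,
submultiplicative, and unchanged under conjugation by $D$. The
complexity of $J$ is at most $2$. Write $X\approx X'$ if
$\rank(X-X')=O(L^{0.6})$. Applying Lemma~\ref{lem:rank} to each entry
of the $n\times n$ array shows that
\begin{equation}\label{eq:gap}
\text{if $X\approx0$ and $X$ has complexity $O(L^{0.16})$, then $X=0$.}
\end{equation}

Apply Lemma~\ref{lem:matrix} to each of the $n^2$ identities in
(\ref{eq:four}). We get a matrix $Y$ of complexity $O(L^{0.08})$ with
$M-J\approx Y$ and $\Delta M\Delta\approx-Y$. Put $G=J+JYJ$. Then
$G=JGJ$ and $G\approx M$, and
\[\Delta G\Delta\approx-Y\approx J-G.\]
Both $G$ and $\Delta G\Delta=DGD^{-1}$ have complexity $O(L^{0.08})$,
so (\ref{eq:gap}) gives
\begin{equation}\label{eq:flip}
\Delta G\Delta=J-G.
\end{equation}

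In particular, $G$ and $J-G$ have the same rank. By the table in
Section~\ref{sec:intro}, this rank is at most
\[\dim\EE_\lambda+O(L^{0.6})\le\tfrac12\rank J+O(L^{0.6}).\]
Inside $\im J$, the kernels of $G$ and $J-G$ meet only in $0$, and
$G(J-G)$ annihilates both. It also annihilates $\ker J$. Hence
\[\rank G(J-G)\le2\rank G-\rank J=O(L^{0.6}).\]
The product has complexity $O(L^{0.16})$, so a second use of
(\ref{eq:gap}) gives $G(J-G)=0$. In other words, $G^2=G$.

\emph{The trace.} By (\ref{eq:flip}) we have
$G\Delta G=G(J-G)\Delta=0$. Therefore
\[\dim\EE_\lambda-\dim\EE_{-\lambda}=\tr\Delta
=\tr\Delta(G+\Delta G\Delta)=2\tr\Delta G=2\tr G\Delta G=0.\]
This holds for every $\lambda$, so the table forces $N\equiv2\bmod4$.
As $pq$ is odd and $n\not\equiv2\bmod4$, we have a contradiction.\eop

Theorems~\ref{thm:two} and~\ref{thm:lower} together identify the
congruence classes in which orthogonality costs only a constant factor.

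\begin{corollary}
The ratio $s(N)/(\eta_1+\eta_2)$ is bounded on an infinite arithmetic
progression of positive integers if and only if every term is
$2\bmod4$. On any other such progression there is a $c>0$ for which the
ratio exceeds $cN^{0.01}$ infinitely often.
\end{corollary}

\proof Theorem~\ref{thm:two} gives one direction. For the other,
suppose that the progression has common difference $b$ and contains a
term $n\not\equiv2\bmod4$. By the prime number theorem for
progressions, there are arbitrarily large primes $p<q<2p$ with
$p\equiv q\equiv1\bmod b$. Then $N=npq$ lies in the progression, and
$\eta_2\le\max(np,q)=O(\sqrt N)$. Apply Theorem~\ref{thm:lower}.\eop

\section{Sporadic Dimensions}\label{sec:sporadic}

Bradley selects his basis from the vectors $F_\lambda g$, where $g$ is
an $\eta_1$-train. He reported the following statement for $N\le256$,
and left larger $N$ open.

\begin{theorem}
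Unless $N$ is a perfect square or one of $2,3,8$, there are
$\eta_1$-trains $g$ and $g'$ such that $F_1g$ and $F_1g'$ are linearly
independent and not orthogonal.
\end{theorem}

\proof Let $m=\gcd(\eta_1,\eta_2)$ and $N=m^2r$, so that $r>1$. An
$\eta_1$-train and an $\eta_2$-train in the same block are never
orthogonal. Indeed, their supports meet in one class modulo $mr$, and
on that class their ratio is constant.

If $m\ge3$, then $V_{1,0}$ has an orbit of size four, so $2F_1$ is an
isometry on it. Take $\eta_1$-trains $g\in V_{1,0}$ and
$g'\in DV_{1,0}$. Up to a phase, $D^{-1}g'$ is an $\eta_2$-train in
$V_{1,0}$, so it has a non-zero component along each of the $r>1$
$\eta_1$-trains there. Since $F_1g'=F_1D^{-1}g'$, this pair works.

If $r\ge4$, let $g=g_{\eta_1}(0,0)$, which satisfies $D^2g=g$. For
every other $\eta_1$-train $g'$ in $V_{0,0}$,
\[\langle F_1g,F_1g'\rangle=\tfrac12\langle Dg,g'\rangle\ne0.\]
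The space $F_1V_{0,0}$ has dimension $\lfloor r/4\rfloor+1\ge2$, so
some $F_1g'$ is independent of $F_1g$.

This leaves $m\le2$ and $r\le3$, which gives $N\in\{2,3,8,12\}$. But
$N=12$ has $m=1$ and $r=12$, and has already been covered.\eop

\section{A Note on Computation}\label{sec:fast}

The bases of Section~\ref{sec:upper} are orthogonal, so finding the
coordinates of a vector amounts to finding its inner products with the
basis. Once the constants depending on $N$ have been stored, this takes
$O(N\log N)$ arithmetic operations.

A DFT of any length $d$ costs $O(d\log d)$~\cite{bluestein}. As Bradley
observed, the inner products with all trains of a given spacing can
then be found in time $O(N\log N)$. Combining boundedly many of these
at a time handles Theorem~\ref{thm:two}. It also handles the power of
two and the blocks other than $V_{0,0}$ in Theorem~\ref{thm:smooth}.

For $V_{0,0}$, let $t_j$ be the cost of finding the inner products of a
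vector in $\CC^{r_j}$ with $z_j$, with the members of $\WW_j$, and with
their transforms. We apply the reflection $R_j$, run the previous stage
on each of $p_j$ slices, and finish with at most $r_{j-1}$ transforms
of length $p_j$ or $p_j-1$. (The second length accounts for the
multiplicative characters.) Thus
\[t_j\le p_jt_{j-1}+O(r_j\log p_j),\]
and so $t_\nu=O(r\log r)$. Each inner product with a vector
$F_\lambda w$ then costs $O(1)$ more. Treating the even and odd tensor
factors in turn gives a total of $O(N\log N)$.

\begin{thebibliography}{99}
\bibitem{bluestein} L.~I. Bluestein. A linear filtering approach to the
computation of discrete Fourier transform. \emph{IEEE Trans. Audio
Electroacoust.}, 18:451--455, 1970.
\bibitem{bradley} W.~F. Bradley. Sparse eigenvectors of the discrete
Fourier transform. arXiv:0911.2922, 2009.
\bibitem{dickinson} B.~W. Dickinson and K.~Steiglitz. Eigenvectors and
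functions of the discrete Fourier transform. \emph{IEEE Trans. Acoust.
Speech Signal Process.}, 30:25--31, 1982.
\bibitem{donoho} D.~L. Donoho and P.~B. Stark. Uncertainty principles
and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931, 1989.
\bibitem{fendler} G.~Fendler and N.~Kaiblinger. Discrete Fourier
transform of prime order: eigenvectors with small support.
\emph{Linear Algebra Appl.}, 438:288--302, 2013.
\bibitem{gilbert} A.~C. Gilbert, S.~Guha, P.~Indyk, S.~Muthukrishnan
and M.~Strauss. Near-optimal sparse Fourier representations via
sampling. In \emph{Proc. 34th STOC}, pages 152--161, 2002.
\bibitem{good} I.~J. Good. The interaction algorithm and practical
Fourier analysis. \emph{J. Roy. Statist. Soc. B}, 20:361--372, 1958.
\bibitem{grunbaum} F.~A. Gr\"unbaum. The eigenvectors of the discrete
Fourier transform: a version of the Hermite functions. \emph{J. Math.
Anal. Appl.}, 88:355--363, 1982.
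\bibitem{gurevich} S.~Gurevich and R.~Hadani. On the diagonalization of
the discrete Fourier transform. arXiv:0808.3281, 2008.
\bibitem{kuznetsov} A.~Kuznetsov and M.~Kwa\'snicki. Minimal
Hermite-type eigenbasis of the discrete Fourier transform.
arXiv:1706.08740, 2017.
\bibitem{mcclellan} J.~H. McClellan and T.~W. Parks. Eigenvalue and
eigenvector decomposition of the discrete Fourier transform.
\emph{IEEE Trans. Audio Electroacoust.}, 20:66--74, 1972.
\bibitem{meshulam} R.~Meshulam. An uncertainty inequality for finite
abelian groups. \emph{European J. Combin.}, 27:63--67, 2006.
\bibitem{morton} P.~Morton. On the eigenvectors of Schur's matrix.
\emph{J. Number Theory}, 12:122--127, 1980.
\bibitem{tao} T.~Tao. An uncertainty principle for cyclic groups of
prime order. \emph{Math. Res. Lett.}, 12:121--127, 2005.
\end{thebibliography}

\end{document}
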